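\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{rem}[teo]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sco}{\operatorname{sc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\orb}{\chi_{orb}}

\title[An addition law for orbital free entropy]{An addition law for the orbital free entropy of weakly correlated free pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We compute the limit of the orbital free entropy for a growing free family of weakly correlated pairs, such as pairs of projections. Suppose that the normalized pairs are regular and uniformly bounded, that their informations add up to $\lambda/2$ in the limit, and that these informations are asymptotically carried by the covariances. Then $-\orb$ tends to an explicit universal function $\Psi(\lambda)$, which equals $\lambda/2$ exactly when $\lambda\le1$ and grows like $\frac12\log\lambda$. The free mutual information $i^*$ is asymptotically at most $\Psi(\lambda)$, and attains it up to an error that vanishes as $\lambda\to\infty$. For finitely many free semicircular pairs with correlations $\rho_i\in(-1,1)$, we prove that the formula $-\orb(x,y)=\chi(x)+\chi(y)-\chi(x,y)$ holds along independent GUE microstates if and only if $\sum\rho_i^2\le1$. Above this threshold the formula also fails for Ueda's $\orb$ and for $i^*$.
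\end{abstract}
\maketitle

\section{Introduction}

Shannon's mutual information is additive over independent pairs of random variables, as one sees from the formula
\begin{equation*}
I(X,Y)=H(X)+H(Y)-H(X,Y).
\end{equation*}
For two self-adjoint tuples $x,y$, free probability offers three counterparts of this quantity:
\begin{equation}\label{three}
i^*(x;y),\qquad -\orb(x,y),\qquad \chi(x)+\chi(y)-\chi(x,y).
\end{equation}
The first is Voiculescu's free mutual information \cite{Voi6}, and the second comes from the orbital free entropy of Hiai, Miyamoto and Ueda \cite{HMU,Ued1}. Comparing them is part of the unification problem \cite{VoiS,Ued4}. The first two agree for two projections. This was proved by Collins and Kemp \cite{CK} and by Izumi and Ueda \cite{IU} for traces $\frac12$, and by Hamdi \cite{Ham} for all traces. The last two agree for hyperfinite tuples of finite entropy \cite{HMU}, and they can differ when $\chi(x,y)=-\infty$, as Ueda \cite{Ued2} deduced from an observation of Voiculescu.

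The theorem for two projections raises the following question. Take many pairs $(P_i,Q_i)$, free from one another. The information of each pair is known. What is the information between the algebra of all the $P_i$ and the algebra of all the $Q_i$? The classical analogy suggests the sum. For $-\orb$ and a natural class of weakly correlated pairs, we show that the sum is the right answer until it reaches $\frac12$, and we find the answer beyond that point.

In what follows all variables live in a tracial $W^*$-probability space $(\mathscr A,\tau)$. Let $R$ be a symmetry of trace zero and $S$ a standard semicircular variable free from $R$. Put
\begin{equation*}
F(r)=\big\|E[R\mid \sqrt r R+S]\big\|_2^2,\qquad J(r)=\int_0^r(1-F(s))\,ds,
\end{equation*}
where $E[\,\cdot\mid a]$ is the conditional expectation onto $W^*(a)$, and define
\begin{equation}\label{Psi}
\Psi(\lambda)=\min_{0\le q\le1}\Big\{J(\lambda q)+\frac\lambda2(1-q)^2\Big\}.
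\end{equation}
We call a pair of self-adjoint variables \emph{regular} if the $\limsup$ in the definition of its orbital free entropy can be replaced by a $\liminf$. Pairs of projections are regular \cite{HP}. The main theorem reads as follows.

\begin{teo}\label{main}
For each $n$, let $(x_i,y_i)$, $1\le i\le n$, be freely independent regular pairs of centered self-adjoint variables of variance one. The pairs may depend on $n$, but their norms are bounded uniformly in $i$ and $n$. Put $\rho_i=\tau(x_iy_i)$ and $h_i=-\orb(x_i,y_i)$, and assume that, as $n\to\infty$,
\begin{equation}\label{hyp}
\max_i h_i\to0,\qquad \sum_i\rho_i^2\to\lambda<\infty,\qquad \sum_ih_i\to\frac\lambda2 .
\end{equation}
Then $x=(x_1,\dots,x_n)$ and $y=(y_1,\dots,y_n)$ satisfy
\begin{enumerate}
\item $-\orb(x,y)\to\Psi(\lambda)$;
\item $\Psi(\lambda)-\varepsilon(\lambda)\le\liminf i^*(x;y)\le\limsup i^*(x;y)\le\Psi(\lambda)$, where $\varepsilon(\lambda)$ depends only on $\lambda$ and tends to $0$ as $\lambda\to\infty$.
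\end{enumerate}
Moreover $\Psi(\lambda)=\lambda/2$ for $\lambda\le1$, $\Psi(\lambda)<\lambda/2$ for $\lambda>1$, and $\Psi(\lambda)=\frac12\log(2\lambda)+\frac14+o(1)$ as $\lambda\to\infty$.
\end{teo}

The last condition in \eqref{hyp} says that the dependence within the pairs is asymptotically carried by their covariances. The theorem covers pairs of projections which satisfy \eqref{hyp} and whose traces stay away from $0$ and $1$. There $\rho_i$ is the correlation coefficient, and $h_i=i^*(P_i;Q_i)$ by \cite{Ham}. For traces $\frac12$, the formula of \cite{HP} becomes
\begin{equation*}
h_i=\frac12\sum_{k\ge1}\frac1k\,\tau\big((x_iy_i)^k\big)^2,\qquad x_i=2P_i-1,\quad y_i=2Q_i-1.
\end{equation*}
For example, if each unitary $x_iy_i$ has the law $(1+2\sqrt{\lambda/n}\cos\theta)\,d\theta/2\pi$, then \eqref{hyp} holds and $\sum_i i^*(P_i;Q_i)=\lambda/2$.

For semicircular pairs the threshold $\lambda=1$ is already exact for a fixed number of variables. Here we also use Ueda's orbital free entropy $\orb(x,y\mid\Xi)$ along a given sequence $\Xi$ of microstates \cite{Ued3}.

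\begin{teo}\label{gauss}
Fix $n\ge1$. Let $(x_i,y_i)$, $1\le i\le n$, be freely independent, jointly semicircular pairs of centered variables of variance one, with $\rho_i=\tau(x_iy_i)\in(-1,1)$. Put
\begin{equation*}
\lambda=\sum_i\rho_i^2,\qquad \mathcal I=\chi(x)+\chi(y)-\chi(x,y)=-\frac12\sum_i\log(1-\rho_i^2).
\end{equation*}
Let $\Xi$ consist, in each dimension $N$, of $2n$ independent GUE matrices.
\begin{enumerate}
\item If $\lambda\le1$, then almost surely $-\orb(x,y\mid\Xi)=\mathcal I$, with either $\limsup$ or $\liminf$ in the definition.
\item If $\lambda>1$, then almost surely $\orb(x,y\mid\Xi)=-\infty$, whereas
\begin{equation*}
-\orb(x,y)<\mathcal I\qquad\text{and}\qquad i^*(x;y)<\mathcal I .
\end{equation*}
\end{enumerate}
\end{teo}

So the first and third quantities in \eqref{three} differ for two semicircular pairs with correlations above $1/\sqrt2$. All the entropies are finite there and $\chi=\chi^*$, which makes this a different phenomenon from the separation of $\chi$ and $\chi^*$ in \cite{OAI,Jek}. Part (2) also shows that $\orb(x,y\mid\Xi)$ depends on $\Xi$, as suspected in \cite[Section 3]{Ued3}. We do not determine the limit of $i^*$ in Theorem \ref{main} for a fixed $\lambda>0$. Nor do we prove that $i^*$ or $-\orb$ equals $\mathcal I$ for fixed $n\ge2$ and $\lambda\le1$.

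The proofs treat every pair as a noisy measurement of one unknown unitary matrix. The measurements become redundant once that matrix can be partly recovered. Formula \eqref{Psi} has the shape of the replica formula of rank-one matrix estimation \cite{LM}. From that subject we borrow an interpolation bound \cite{KXZ}, the idea of integrating the error of an iterative estimator \cite{DAM}, and the second moment method \cite{PWBM}. The information in a noisy Haar matrix also occurs in \cite{Db}. The step that has to be new is a bound valid for \emph{all} microstates. It rests on a central limit theorem in free products (Lemma \ref{clt}), which allows each term to depend arbitrarily on all the other pairs.

Section 2 recalls the definitions and compares them with classical mutual information. Section 3 studies the function $F$. Theorem \ref{main} is proved in Section 4, and Theorem \ref{gauss} in Section 5.

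\section{Reminder and preliminaries}

We write $\tr$ for the normalized trace on $M_N(\mathbb C)$, $\|\cdot\|_2$ for the associated norm, and $m$ for the Haar measure of $U(N)$. Relative entropy is denoted by $\KL$ and classical mutual information by $I$. GUE matrices, Ginibre matrices and circular variables have variance one.

Let $\mathcal O$ be a neighborhood of the law of $(x,y)$, given by finitely many moments. For Hermitian tuples $\xi,\eta$, let $\Gamma(\xi,\eta;\mathcal O)$ be the set of $U\in U(N)$ such that the law of $(U\xi U^*,\eta)$ lies in $\mathcal O$. Following \cite{Ued1,Ued3},
\begin{align*}
\orb(x,y)&=\sup_K\inf_{\mathcal O}\limsup_{N\to\infty}\frac1{N^2}\log\sup_{\|\xi_i\|,\|\eta_i\|\le K}m\big(\Gamma(\xi,\eta;\mathcal O)\big),\\
\orb(x,y\mid\Xi)&=\inf_{\mathcal O}\limsup_{N\to\infty}\frac1{N^2}\log m\big(\Gamma(\xi_N,\eta_N;\mathcal O)\big),\qquad \Xi=(\xi_N,\eta_N)_N .
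\end{align*}
Two bounded Hermitian matrices with nearly the same moments are nearly conjugate in $\|\cdot\|_2$. For a single pair, therefore, any bounded $\Xi$ with the right marginal limits computes $\orb$ \cite{HMU}, and the same is true of the $\liminf$ versions.

Let $\delta$ be the derivation with $\delta x_i=x_i\otimes1-1\otimes x_i$ and $\delta y_i=0$. The liberation gradient is the vector $j\in L^2(W^*(x,y))$ such that $\tau(jp)=\tau\otimes\tau(\delta p)$ for all polynomials $p$. One sets $\varphi^*(x:y)=\|j\|_2^2$ and
\begin{equation*}
i^*(x;y)=\frac12\int_0^\infty\varphi^*(u_txu_t^*:y)\,dt,
\end{equation*}
where $u_t$ is a free unitary Brownian motion free from $(x,y)$.

For a normal variable $a$ with law $\nu$, put $\Sigma(a)=\iint\log|\zeta-\zeta'|\,d\nu\,d\nu$. If $a$ is self-adjoint, then
\begin{equation}\label{maxent}
\Sigma(a)\le\tfrac12\log\operatorname{Var}(a)-\tfrac14,
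\end{equation}
with equality in the semicircular case. Let $\mathcal H_t\in L^2(W^*(u_t))$ be the Hilbert transform $\mathrm{p.v.}\int\cot\frac{\theta-\theta'}2\,d\nu_t(\theta')$ of the law $\nu_t$ of $u_t$, evaluated at $u_t$. We use two facts from \cite[Sections 8 and 10]{Voi6}. For $t>0$ the liberation gradient exists, and
\begin{equation}\label{grad}
\varphi^*(u_txu_t^*:y)=\big\|E[\mathcal H_t\mid u_txu_t^*,y]\big\|_2^2 .
\end{equation}
If $w$ is a unitary free from $u_t$, then $E[\mathcal H_t\mid u_tw]$ is the Hilbert transform for $u_tw$, and the de Bruijn identity on the circle gives
\begin{equation}\label{circle}
\frac12\int_0^\infty\big\|E[\mathcal H_t\mid u_tw]\big\|_2^2\,dt\ge-\Sigma(w).
\end{equation}

We also need three facts about matrices. First, let $U$ be a random unitary, $\mathcal F$ any side information, $C$ an independent Ginibre matrix, and $Z_s=\sqrt sU+C$. By \cite{GSV},
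\begin{equation}\label{immse}
\frac1{N^2}I(U;Z_s\mid\mathcal F)=\int_0^s\Big(1-\E\big\|\E[U\mid Z_r,\mathcal F]\big\|_2^2\Big)dr .
\end{equation}
Second, the logarithmic Sobolev inequality of \cite{MM} gives an absolute constant $C_0$ such that, for every probability measure $\mu$ on $U(N)^2$ and every $g$ that is $1$-Lipschitz for $\|\cdot\|_2$,
\begin{equation}\label{T1}
\Big|\int g\,d\mu-\int g\,dm^{\otimes2}\Big|\le \frac{C_0}{N}\sqrt{\KL(\mu\,\|\,m^{\otimes2})}.
\end{equation}
Third, let $(X,Y)$ be a bounded random pair of traceless Hermitian matrices whose law is invariant under simultaneous conjugation. Then $\E\, X\otimes Y$ is a combination of the identity and the flip. Computing the two coefficients gives, uniformly for bounded $b$,
\begin{equation}\label{cov}
\E\tr(YbXb^*)=\E[\tr XY]\,|\tr b|^2+O(N^{-2}).
\end{equation}

Our upper bounds come from the next lemma. Its second half adapts the argument of Jekel and Pi \cite{JP} for $\chi\le\chi^*$.

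\begin{lem}\label{info}
Let $(X,Y)$ be random Hermitian tuples whose moments converge in probability to those of $(x,y)$. Assume that their operator norms are bounded in every $L^p$, $p<\infty$, and are at most some constant $K$ with probability tending to one. Let $U$ be an independent Haar unitary. Then
\begin{equation*}
\max\{-\orb(x,y),\,i^*(x;y)\}\le\liminf_{N\to\infty}\frac1{N^2}I(U;X,UYU^*).
\end{equation*}
\end{lem}
\begin{proof}
Put $Y'=UYU^*$ and $I_N=I(U;X,Y')$. Consider the event that all norms are at most $K$ and $U\in\Gamma(X,Y';\mathcal O)$. Its probability tends to one. Under the product of the laws of $U$ and $(X,Y')$, its probability is at most $\pi_N=\sup_{\xi,\eta} m(\Gamma(\xi,\eta;\mathcal O))$. Data processing gives $I_N\ge(1-o(1))\log(1/\pi_N)-\log2$, which is the bound on $-\orb$.

Let $B_t$ be an independent Brownian motion on $U(N)$ and put $V_t=UB_t$. Let $(e_a)$ be a $\tr$-orthonormal basis of Hermitian matrices, so that $N^{-2}\sum_ae_abe_a=\tr b$, and let $\partial_a$ be the derivative along $V\mapsto e^{i\epsilon e_a}V$. Given $(X,Y')$, the density $f_t$ of $V_t$ solves $\partial_tf_t=\frac1{2N^2}\sum_a\partial_a^2f_t$. The classical de Bruijn identity yields
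\begin{equation*}
\frac{I_N}{N^2}\ge\frac12\int_0^\infty\E\|j_{N,t}\|_2^2\,dt,\qquad j_{N,t}=\frac1{N^2}\sum_a(\partial_a\log f_t)(V_t)\,e_a .
\end{equation*}
For a polynomial $p$ evaluated at $(V_tXV_t^*,Y')$, integration by parts gives
\begin{equation*}
\E\tr(j_{N,t}\,p)=i\,\E\tr\otimes\tr(\delta p).
\end{equation*}
This tuple is conjugate to $(B_tXB_t^*,Y)$, which converges to $(u_txu_t^*,y)$ by \cite{Bia2} and asymptotic freeness. By the Cauchy--Schwarz inequality, $\liminf_N\E\|j_{N,t}\|_2^2\ge\varphi^*(u_txu_t^*:y)$. Fatou's lemma completes the proof.
\end{proof}

\section{Regularity properties of $F$}

Let $\mu_r$ be the law of $T_r=\sqrt rR+S$, and write $E[R\mid T_r]=g_r(T_r)$. The function $g_r$ is odd and bounded by one. The following monotonicity is what makes our upper and lower bounds meet. We derive it from the boundary values of the subordination function.

\begin{lem}\label{mono}
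The function $F$ is continuous and nondecreasing, with $F(0)=0$ and $F(\infty)=1$. The ratio $F(r)/r$ decreases strictly from $1$ to $0$ on $(0,\infty)$.
\end{lem}
\begin{proof}
Adding free semicircular noise shows that $F$ is nondecreasing, and projecting $R$ onto $\mathbb CT_r$ gives $F(r)\ge r/(1+r)$.

By \cite{Bia1}, $\mu_r$ has a continuous density. The points $\zeta$ where it is positive correspond to the $\omega=\alpha+i\beta$ with $\beta>0$ for which
\begin{equation*}
\zeta=\omega+G\in\mathbb R,\qquad G=\frac{\omega}{\omega^2-r}.
\end{equation*}
The density at $\zeta$ is $\beta/\pi$, the Cauchy transform is $G$, and $\alpha$ increases with $\zeta$. Also $E[S\mid T_r]$ is the conjugate variable $2\Re G$ \cite{Voi5}. Put $p=|\omega|^2+r$. The condition $\Im\zeta=0$ reads $|\omega^2-r|^2=p$. Hence
\begin{equation*}
4r\alpha^2=p(p-1),\qquad 4r\beta^2=p-(p-2r)^2,\qquad \Re G=\frac{\alpha(p-2r)}{p}.
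\end{equation*}
Let $v=g_r(\zeta)/\sqrt r=(\zeta-2\Re G)/r=2\alpha/p$, and let $\sigma>1$ solve $\sigma(\sigma-1)=2r$. Then
\begin{equation}\label{param}
p=\frac1{1-rv^2},\qquad \zeta=v(p-r),\qquad 4r\beta^2=(\sigma^2-p)\big(p-(\sigma-1)^2\big),
\end{equation}
and $v$ increases with $\zeta$. We have $F(r)/r=\int v^2d\mu_r$. As $r\to0$, $p\to1$ uniformly, so $F(r)/r\to1$.

We now regard $\beta$ as a function of $(v,r)$, extended by zero. For $v>0$, let $M(v,r)$ be the $\mu_r$-measure of $\{g_r/\sqrt r>v\}$, so that $F(r)/r=4\int_0^\infty vM\,dv$. The function $M=\frac1\pi\int_v^\infty\beta\,\partial_v\zeta\,dv$ is continuous. It equals $0$ or $\frac12$ where $\beta=0$.

For polynomials $\phi$ we have $\frac d{dr}\tau(\phi(T_r))=\frac12\int\phi'v\,d\mu_r$. Thus $\partial_r\mu_r((\zeta,\infty))=\beta v/2\pi$. At fixed $v$, \eqref{param} gives $\partial_r\zeta=v^3p^2-v$. So, for each $v$ and all but finitely many $r$,
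\begin{equation*}
\partial_rM=\frac{\beta v}{2\pi}(3-2v^2p^2).
\end{equation*}
Consequently $F(r)/r$ is continuously differentiable, with derivative $\frac2\pi\int_0^\infty v^2\beta(3-2v^2p^2)\,dv$. In the variable $p$, this is a positive multiple of
\begin{equation}\label{sign}
\int_1^{\sigma^2}\frac{3r-2p(p-1)}{p^2}\sqrt{(p-1)(\sigma^2-p)}\;k(p)\,dp,\qquad k(p)=\Big(1-\frac{(\sigma-1)^2}p\Big)_+^{1/2}.
\end{equation}
The first factor changes sign once, from positive to negative, at a point $p_*$. Since $k$ is nondecreasing and not constant, replacing $k(p)$ by $k(p_*)\ge0$ strictly increases \eqref{sign}. The integrals of $\sqrt{(p-1)(\sigma^2-p)}$ against $1$, $p^{-1}$ and $p^{-2}$ are
\begin{equation*}
\frac{\pi(\sigma^2-1)^2}8,\qquad\frac{\pi(\sigma-1)^2}2,\qquad\frac{\pi(\sigma-1)^2}{2\sigma}.
\end{equation*}
It follows that \eqref{sign} is strictly less than $-\frac\pi4\sigma(\sigma-1)^3k(p_*)\le0$.
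\end{proof}

Fix $\lambda\ge0$. By Lemma \ref{mono}, for each $s>0$ the equation
\begin{equation}\label{fix}
r=s+\lambda F(r)
\end{equation}
has a unique positive solution $r_s$. The same holds for $s=0$ if $\lambda>1$, and we put $r_0=0$ if $\lambda\le1$. Any $r>0$ with $r\ge s+\lambda F(r)$ satisfies $r\ge r_s$.

\begin{cor}\label{area}
We have
\begin{equation*}
\Psi(\lambda)=J(r_0)+\frac\lambda2(1-F(r_0))^2=\int_0^\infty\big(F(r_s)-F(s)\big)ds .
\end{equation*}
This equals $\lambda/2$ for $\lambda\le1$ and is less than $\lambda/2$ for $\lambda>1$. As $\lambda\to\infty$, we have $r_0/\lambda\to1$ and $\Psi(\lambda)\le\frac12\log(2\lambda)+\frac14+o(1)$.
\end{cor}
\begin{proof}
We may assume $\lambda>0$. The function minimized in \eqref{Psi} has derivative $\lambda(q-F(\lambda q))$, which is negative for $0<\lambda q<r_0$ and positive for $\lambda q>r_0$. This gives the first equality and the comparison with $\lambda/2$. The substitution $s=r-\lambda F(r)$ gives
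\begin{equation*}
\int_0^L\big(F(r_s)-F(s)\big)ds=J(L)-J(r_L)+J(r_0)+\frac\lambda2\Big[(1-F(r_0))^2-(1-F(r_L))^2\Big].
\end{equation*}
Since $L\le r_L\le L+\lambda$ and $F(\infty)=1$, the second equality follows. As $\lambda\to\infty$ we have $r_0\to\infty$, so $r_0/\lambda=F(r_0)\to1$.

Let $\Phi$ be the free Fisher information of $T_r$. Then $rF(r)=\|T_r-E[S\mid T_r]\|_2^2=r-1+\Phi$. The free de Bruijn identity \cite{Voi1} gives $\frac d{dr}\Sigma(T_r)=(1-\Phi)/2r$, and so $J(r)=2\Sigma(T_r)+\frac12$. By the symmetry of $\mu_r$ and Jensen's inequality,
\begin{equation*}
2\Sigma(T_r)\le\Sigma(|T_r|)+\log\big(2\sqrt{1+r}\big).
\end{equation*}
From $\tau((T_r^2-r)^2)=2r+2$ and $|T_r|\ge\sqrt r-2$ we get $\operatorname{Var}|T_r|\le\frac12+o(1)$. By \eqref{maxent}, $J(r)\le\frac12\log(2r)+\frac14+o(1)$. Finally $\Psi(\lambda)\le J(\lambda)$.
\end{proof}

The function $F$ also describes the estimation of a Haar unitary. For an operator $b$, put $\hat b=\left(\begin{smallmatrix}0&b\\b^*&0\end{smallmatrix}\right)$. If $\gamma$ is a real odd function, let $\gamma(b)$ be the upper right corner of $\gamma(\hat b)$. Define the \emph{score} of an operator $a$ by
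\begin{equation*}
\sco(a)=1-\|1-a\|_2^2=2\Re\tau(a)-\|a\|_2^2 .
\end{equation*}

\begin{lem}\label{haar}
Let $r>0$.
\begin{enumerate}
\item If $c$ is circular, then $F(r)=\sup_\gamma\sco(\gamma(\sqrt r+c))$, where $\gamma$ ranges over the odd continuous functions with $|\gamma|\le1$.
\item If $U$ is a Haar unitary matrix, then $\E\|\E[U\mid Z_r]\|_2^2\to F(r)$ and $N^{-2}I(U;Z_r)\to J(r)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $u$ be a Haar unitary free from $c$, and put $z=\sqrt ru+c$. Symmetrized singular value laws of free $R$-diagonal variables add by free convolution \cite{HL}, so $\hat z$ has the law $\mu_r$. Differentiating moments in $\sqrt r$ gives $\tau(\hat u\,\gamma(\hat z))=\int\gamma g_r\,d\mu_r$. Since $zu^*$ has the $*$-law of $\sqrt r+c$ and $\gamma(zu^*)=\gamma(z)u^*$, we get
\begin{equation*}
\sco(\gamma(\sqrt r+c))=\int(2\gamma g_r-\gamma^2)\,d\mu_r .
\end{equation*}
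This proves (1). The estimators $\gamma(Z_r)$ give the lower bound in the first limit of (2).

For the upper bound, $\E[U\mid Z_r=Z]$ is a positive multiple of the gradient of the convex function $\log\int\exp(2\sqrt rN^2\Re\tr Z^*V)\,dm(V)$. This function is invariant under left and right unitary multiplication and under complex conjugation. At a positive diagonal $Z$ its gradient is therefore real and diagonal. By convexity, the diagonal entries are nonnegative and ordered like those of $Z$. Hence $\E[U\mid Z_r]=\gamma_N(Z_r)$ for a random odd nondecreasing function $\gamma_N$ with $|\gamma_N|\le1$.

Let $\mu^N$ be the spectral law of $\hat Z_r$, and put $\alpha^N(B)=\tr(\hat U1_B(\hat Z_r))$, so that $|\alpha^N|\le\mu^N$. Then
\begin{equation*}
\E\|\E[U\mid Z_r]\|_2^2=\E\Big[2\int\gamma_N\,d\alpha^N-\int\gamma_N^2\,d\mu^N\Big].
\end{equation*}
These measures converge weakly in probability to $\mu_r$ and $g_r\mu_r$. Since $\mu_r$ has no atoms, their distribution functions converge uniformly. The functions $\gamma_N$ and $\gamma_N^2$ have variation at most $2$, so the right-hand side is at most $F(r)+o(1)$. The second limit follows from \eqref{immse}.
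\end{proof}

\section{Proof of the main result}

We keep the hypotheses of Theorem \ref{main}. Constants denoted by $C_1$ depend only on the common bound on the norms.

For each $i$, choose uniformly bounded matrices $\xi_i,\eta_i$, of trace zero and variance one, which converge in law to $x_i$ and $y_i$. Let $\nu_i$ be the product of the uniform measures on their unitary orbits. Condition $\nu_i$ on a slowly shrinking sequence of neighborhoods of the law of $(x_i,y_i)$. By regularity, this gives measures $\pi_i$ with
\begin{equation}\label{plant}
\KL(\pi_i\,\|\,\nu_i)\le N^2(h_i+o(1))\qquad(N\to\infty).
\end{equation}
Let $(X_i,Y_i)$ be independent with laws $\pi_i$. Each $\pi_i$ is invariant under simultaneous conjugation, so $(X,Y)$ converges to $(x,y)$ by asymptotic freeness. Comparing $\pi_i$ with $\nu_i$ in \eqref{T1}, we also find that
\begin{equation}\label{weak}
|\rho_i|+|\tau(x_i^2y_i)|+|\tau(x_iy_i^2)|+|\tau(x_i^2y_i^2)-1|+|\tau(x_iy_ix_iy_i)|\le C_1\sqrt{h_i}.
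\end{equation}

\begin{pro}\label{upper}
We have $\limsup_n\max\{-\orb(x,y),\,i^*(x;y)\}\le\Psi(\lambda)$.
\end{pro}
\begin{proof}
We begin with an estimate for a fixed contraction $a\in M_N(\mathbb C)$. For a pair $(X,Y)$ with law $\nu_k$, put $B=aXa^*$ and
\begin{equation*}
\psi(\theta)=\frac1{N^2}\log\int e^{\theta N^2\tr YB}\,d\nu_k .
\end{equation*}
Let $\E_\theta$ denote expectation under the tilted measure. For the derivatives $\partial_a$ that conjugate $Y$, we have $N^{-2}\sum\partial_a^2\tr YB=-2\tr YB$ and $\sum(\partial_a\tr YB)^2=\|[Y,B]\|_2^2$. Integration by parts gives
\begin{equation*}
\psi'(\theta)=\E_\theta\tr YB=\frac\theta2\,\E_\theta\|[Y,B]\|_2^2 .
\end{equation*}
Since $\psi\ge0$, the tilted measure has relative entropy $N^2(\theta\psi'-\psi)\le C_1\theta^2N^2$. By \eqref{T1}, replacing $\E_\theta$ by $\E_0$ changes the last expectation by at most $C_1|\theta|$. Two applications of \eqref{cov} give $\E_0\|[Y,B]\|_2^2\le2\|a\|_2^4+O(N^{-2})$. Thus, for $|\theta|\le1$ and uniformly in $a$,
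\begin{equation}\label{mgf}
\psi(\theta)\le\tfrac12\theta^2\|a\|_2^4+C_1|\theta|^3+O(N^{-2}).
\end{equation}

Now let $U$ be an independent Haar unitary, and put
\begin{equation*}
A_k=(X_k,UY_kU^*),\qquad f_k(s)=N^{-2}I(U;A_1,\dots,A_k,Z_s).
\end{equation*}
Fix $k$ and $s$. Let $\mathcal F$ be generated by $A_1,\dots,A_{k-1},Z_s$, and put $a=\E[U\mid\mathcal F]$ and $Q=\E\|a\|_2^2$. By \eqref{immse}, $f_{k-1}'(s)=1-Q$ for almost every $s$. Given $U$, the pair $A_k$ is independent of $\mathcal F$. Since $\nu_k$ is invariant under separate conjugations,
\begin{equation*}
N^2\big(f_k(s)-f_{k-1}(s)\big)=\KL(\pi_k\,\|\,\nu_k)-\E\,\KL\big(\mathrm{law}(A_k\mid\mathcal F)\,\|\,\nu_k\big).
\end{equation*}
We bound the last entropy from below by the Gibbs variational principle, with the test function $\rho_kN^2\tr(YaXa^*)$. By \eqref{cov} and Jensen's inequality,
\begin{equation*}
\rho_k\,\E\tr(UY_kU^*aX_ka^*)=\rho_k^2\,\E|\tr U^*a|^2+o(1)\ge\rho_k^2\,\E\|a\|_2^4+o(1).
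\end{equation*}
Together with \eqref{plant}, \eqref{mgf} and $\E\|a\|_2^4\ge Q^2$, this gives
\begin{equation*}
f_k(s)-f_{k-1}(s)\le h_k-\tfrac12\rho_k^2Q^2+C_1|\rho_k|^3+o(1),
\end{equation*}
uniformly in $s$ as $N\to\infty$. Fix $q\in[0,1]$. Since $\frac12(1-Q^2)\le q(1-Q)+\frac12(1-q)^2$, we obtain
\begin{equation*}
f_k\le f_{k-1}+q\rho_k^2f_{k-1}'+d_k+o(1),\qquad d_k=h_k-\tfrac12\rho_k^2+\tfrac12\rho_k^2(1-q)^2+C_1|\rho_k|^3 .
\end{equation*}
The same inequality holds for the averages $\bar f_k(s)=\epsilon^{-1}\int_s^{s+\epsilon}f_k$. Their derivatives are $\epsilon^{-1}$-Lipschitz, because $0\le f_k'\le1$. Hence
\begin{equation*}
\bar f_k(s)\le\bar f_{k-1}(s+q\rho_k^2)+\frac{\rho_k^4}{2\epsilon}+d_k+o(1).
\end{equation*}
Iterating, and using Lemma \ref{haar} for $f_0$, we get
\begin{equation*}
\limsup_{N\to\infty}f_n(0)\le J\Big(q\sum_k\rho_k^2+\epsilon\Big)+\sum_k\Big(d_k+\frac{\rho_k^4}{2\epsilon}\Big).
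\end{equation*}
By \eqref{hyp} and \eqref{weak}, the right-hand side tends to $J(\lambda q+\epsilon)+\frac\lambda2(1-q)^2$ as $n\to\infty$. Apply Lemma \ref{info}, let $\epsilon\to0$, and minimize over $q$.
\end{proof}

For the lower bounds we construct estimators inside the free product. The next proof uses the splitting into creation, annihilation and diagonal parts that is familiar from free Rosenthal inequalities \cite{JPX}.

\begin{lem}\label{clt}
Let $M_0$ be a fixed tracial von Neumann algebra, free from the pairs. For each $n$ and $i$, let $a_i$ be any contraction in the von Neumann algebra generated by $M_0$ and the pairs $(x_j,y_j)$ with $j\ne i$. Suppose that
\begin{equation*}
\sum_i\rho_i^2\tau(a_i)\to\alpha,\qquad\sum_i\rho_i^2\|a_i\|_2^2\to v .
\end{equation*}
Then $\sum_i\rho_iy_ia_ix_i$ is bounded in norm. Jointly with $M_0$, it converges in $*$-moments to $\alpha+\sqrt v\,c$, where $c$ is circular and free from $M_0$.
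\end{lem}
\begin{proof}
Put $M_i=W^*(x_i,y_i)$ and work on $L^2(M_0*\dots*M_n)$, with vacuum vector $\Omega$. Let $\Pi_i$ be the projection onto the reduced words that begin in $M_i$, and put $E_i=1-\Pi_i$. Write $d^\circ=d-\tau(d)$. For $d\in M_i$ and $a\in *_{j\ne i}M_j$,
\begin{equation}\label{compress}
E_idE_i=\tau(d)E_i,\qquad\Pi_ia\Pi_i=\tau(a)\Pi_i .
\end{equation}
Let $e,e'\in\{x_i,y_i\}$ and $a,a'\in\{a_i,a_i^*\}$. By \eqref{compress}, $eE_i=\Pi_ieE_i$. In the decomposition $aeE_i=\tau(a)eE_i+a^\circ eE_i$, the last operator has norm at most one and its range lies in that of $E_i$. It follows that, for $d\in M_i$,
\begin{equation}\label{five}
\big\|E_ie'a'daeE_i-\tau(d)\tau(a'a)\tau(e'e)E_i\big\|\le|\tau(e'd^\circ e)|+|\tau(e'd^\circ)|+|\tau(d^\circ e)| .
\end{equation}

Put $w_i=y_ia_ix_i-\rho_i\tau(a_i)$. Then $E_iw_iE_i=0$ by \eqref{compress}. Apply \eqref{five} with $(e',d,e)$ equal to $(x_i,y_i^2,x_i)$, $(y_i,x_i^2,y_i)$ and $(y_i,x_iy_i,x_i)$. By \eqref{weak}, in norm and uniformly in $i$,
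\begin{equation*}
E_iw_i^*w_iE_i=\|a_i\|_2^2E_i+o(1),\quad E_iw_iw_i^*E_i=\|a_i\|_2^2E_i+o(1),\quad E_iw_i^2E_i=o(1).
\end{equation*}
With $L_1=\sum\rho_iw_iE_i$ and $L_2=\sum\rho_iw_i^*E_i$, we have
\begin{equation*}
\sum_i\rho_iw_i=L_1+L_2^*+\sum_i\rho_i\Pi_iw_i\Pi_i .
\end{equation*}
The $\Pi_i$ are mutually orthogonal, so the last sum has norm at most $C_1\max|\rho_i|\to0$. For $b\in M_0$ and $i,j\ge1$, we have $\Pi_ib\Pi_j=\delta_{ij}\tau(b)\Pi_i$ and $\Pi_ib\Omega=0$. Also $\sum\rho_i^2\|a_i\|_2^2E_i\to v$ in norm. Therefore
\begin{equation*}
L_k^*bL_l=\delta_{kl}\,v\,\tau(b)+o(1),\qquad L_k^*b\,\Omega=0\qquad(k,l\in\{1,2\}).
\end{equation*}
In particular $L_1$ and $L_2$ are bounded. By normal ordering, these relations determine the limits of all vacuum moments in $L_1,L_2$, their adjoints and $M_0$. They hold exactly for $\sqrt v\,\ell_1$ and $\sqrt v\,\ell_2$, where $\ell_1,\ell_2$ are orthogonal creation operators free from $M_0$. Since $\ell_1+\ell_2^*$ is circular, the lemma follows.
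\end{proof}

We apply the lemma to $M_0=W^*(z)$ in two cases:
\begin{enumerate}
\item[(a)] $s>0$ and $z=\sqrt s+c_0$, with $c_0$ circular;
\item[(b)] $s=0$, $\lambda>1$, and $z=u_t$ for some $t>0$.
\end{enumerate}
For $D\subset\{1,\dots,n\}$, let $\mathcal E_D$ be the smallest norm-closed subspace that contains $z$ and is stable under the operations
\begin{equation}\label{ops}
(a,a',a'')\mapsto a(a')^*a'',\qquad a\mapsto y_iax_i\quad(i\in D).
\end{equation}
It is then stable under $a\mapsto\gamma(a)$ for odd continuous $\gamma$. Let $q_n(D)$ be the supremum of the score on the unit ball of $\mathcal E_D$. We omit $D$ when it is the whole index set.

\begin{pro}\label{cavity}
In both cases $\liminf_nq_n\ge F(r_s)$. In case (b), every subsequence has a further subsequence along which some bounded $b_n\in\mathcal E$ converge, jointly with $M_0$, to $\sqrt r+c$, where $r\ge r_0$ and $c$ is circular and free from $M_0$.
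\end{pro}
\begin{proof}
Define
\begin{equation*}
q_*=\inf_{k\ge0}\ \liminf_{n\to\infty}\ \min_{|D|\ge n-k}q_n(D).
\end{equation*}
A small positive multiple of $z$ has positive score, so $q_*>0$. Fix $k$ and sets $D_n$ with $|D_n|\ge n-k$. For $i\in D_n$, choose a contraction $a_i\in\mathcal E_{D_n\setminus\{i\}}$ with $\sco(a_i)\ge q_*-o(1)$, uniformly in $i$. Put
\begin{equation*}
b_n=\sqrt s\,z+\sum_{i\in D_n}\rho_iy_ia_ix_i\in\mathcal E_{D_n}.
\end{equation*}
By Lemma \ref{clt}, every subsequence has a further one along which $b_n$ converges to $\alpha+\sqrt v\,c$, with $c$ circular and
\begin{equation*}
\alpha=s+\lim\sum\rho_i^2\tau(a_i),\qquad v=s+\lim\sum\rho_i^2\|a_i\|_2^2 .
\end{equation*}
In case (b), $c$ is free from $M_0$. We have $2\Re\alpha-v\ge s+\lambda q_*>0$ and $|\alpha|^2\le(s+\lambda)v$, so $v>0$. After multiplying $b_n$ by a constant, the limit is $\sqrt r+c$, where
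\begin{equation*}
r=|\alpha|^2/v\ge2\Re\alpha-v\ge s+\lambda q_* .
\end{equation*}
Lemma \ref{haar}(1), applied to the elements $\gamma(b_n)$, gives $\liminf_nq_n(D_n)\ge F(s+\lambda q_*)$. As $k$ and $D_n$ were arbitrary, $q_*\ge F(s+\lambda q_*)$. By the observation after \eqref{fix}, $s+\lambda q_*\ge r_s$. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1) Fix $n$ and a cutoff $K$, and let $-H$ be the orbital free entropy with this cutoff. We bound $H$ from below, and may assume it is finite. Along a sequence of dimensions there are tuples $\xi,\eta$ bounded by $K$ and sets $G_N\subset U(N)$ with $N^{-2}\log m(G_N)\to-H$, such that $(U\xi U^*,\eta)$ converges to $(x,y)$ uniformly for $U\in G_N$.

Let $U'$ be uniform on $G_N$, let $U$ be Haar, and put $Z_s'=\sqrt sU'+C$. The relative entropy of the law of $\sqrt sV+C$ with respect to that of $Z_s$ does not depend on the unitary $V$. So it equals $I(U;Z_s)$. Averaging over $V=U'$ and using data processing, we get, for every $L>0$,
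\begin{equation*}
I(U;Z_L)-I(U';Z_L')=\KL\big(\mathrm{law}(Z_L')\,\|\,\mathrm{law}(Z_L)\big)\le-\log m(G_N).
\end{equation*}
By \eqref{immse}, Lemma \ref{haar}(2) and Fatou's lemma,
\begin{equation}\label{lower}
H\ge\int_0^L\Big(\liminf_N\E\big\|\E[U'\mid Z_s']\big\|_2^2-F(s)\Big)ds .
\end{equation}

Let $a=a(z,x,y)$ be obtained from $z$ by finitely many linear combinations and operations \eqref{ops}. The same operations, applied to $Z_s',\xi,\eta$, produce a matrix $A$ that is a function of $Z_s'$. By induction on the operations,
\begin{equation*}
AU'^*=a\big(\sqrt s+CU'^*,\ U'\xi U'^*,\ \eta\big).
\end{equation*}
Here $CU'^*$ is a Ginibre matrix independent of $U'$. By asymptotic freeness,
\begin{equation*}
\E\big\|\E[U'\mid Z_s']\big\|_2^2\ge1-\E\|U'-A\|_2^2\longrightarrow\sco(a),
\end{equation*}
with $z$ as in case (a). Let $e_n(s)$ be the supremum of $\sco(a)$ over these polynomials. It is lower semicontinuous in $s$, and $e_n(s)\ge q_n$ by density. The bound does not depend on $K$, so \eqref{lower} gives $-\orb(x,y)\ge\int_0^L(e_n(s)-F(s))\,ds$. By Fatou's lemma and Proposition \ref{cavity},
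\begin{equation*}
\liminf_{n\to\infty}\big(-\orb(x,y)\big)\ge\int_0^L\big(F(r_s)-F(s)\big)ds .
\end{equation*}
The right-hand side tends to $\Psi(\lambda)$ as $L\to\infty$, by Corollary \ref{area}. Together with Proposition \ref{upper}, this proves (1).

(2) The upper bound is Proposition \ref{upper}. For the lower bound we may take $\varepsilon(\lambda)=\Psi(\lambda)$ when $r_0\le4$, so assume $r_0>4$. Fix $t>0$ and consider case (b). Induction on the operations \eqref{ops} shows that $\mathcal Eu_t^*\subset W^*(u_txu_t^*,y)$. Test \eqref{grad} against $*$-polynomials in $b_nu_t^*$, with $b_n$ as in Proposition \ref{cavity}. This gives, for some $r\ge r_0$,
\begin{equation*}
\liminf_{n\to\infty}\varphi^*(u_txu_t^*:y)\ge\big\|E[\mathcal H_t\mid(\sqrt r+c)u_t^*]\big\|_2^2 .
\end{equation*}
Adding a free circular variable to $(\sqrt r+c)u_t^*$ cannot increase the right-hand side. After rescaling, it has the effect of lowering $r$. So we may take $r=r_0$.

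The operator $\sqrt{r_0}+c$ is invertible. Let $w$ be its unitary polar part. Then $u_tw^*\in W^*((\sqrt{r_0}+c)u_t^*)$, and Fatou's lemma and \eqref{circle} give
\begin{equation*}
\liminf_{n\to\infty}i^*(x;y)\ge-\Sigma(w).
\end{equation*}
As $\lambda\to\infty$, we have $w=e^{i\theta}$ with $\theta=(c-c^*)/(2i\sqrt{r_0})+O(r_0^{-1})$ in norm. Thus $\operatorname{Var}\theta\sim1/(2\lambda)$. Since $\Sigma(w)\le\Sigma(\theta)$, \eqref{maxent} yields
\begin{equation*}
-\Sigma(w)\ge\tfrac12\log(2\lambda)+\tfrac14-o(1).
\end{equation*}
Put $\varepsilon(\lambda)=\Psi(\lambda)+\Sigma(w)$. This is nonnegative, by the bounds just proved and the example in the introduction. By Corollary \ref{area}, $\varepsilon(\lambda)\to0$ and $\Psi(\lambda)=\frac12\log(2\lambda)+\frac14+o(1)$. The other properties of $\Psi$ were proved in that corollary.
\end{proof}

\begin{rem}
The lower bounds do not use the last condition in \eqref{hyp}. If instead $\sum h_i\to h<\infty$, the proof of Proposition \ref{upper} gives the upper bound $h-\lambda/2+\Psi(\lambda)$. So when $\lambda>1$, both $i^*$ and $-\orb$ are strictly subadditive in the limit, whatever the higher correlations are.
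\end{rem}

\section{Semicircular families}

We now fix $n$ and use the notation of Theorem \ref{gauss}. Let $\mathbb P_0$ be the law of $2n$ independent GUE matrices $(X,Y)$, with expectation $\E_0$. The law of GUE pairs with correlations $\rho_i$ has the density
\begin{equation}\label{mehler}
\mathcal M(X,Y)=\exp N^2\Big(\mathcal I+\sum_i\frac{2\rho_i\tr X_iY_i-\rho_i^2\tr(X_i^2+Y_i^2)}{2(1-\rho_i^2)}\Big)
\end{equation}
with respect to $\mathbb P_0$. Conjugating one of the two tuples by an independent Haar unitary gives a law $\mathbb P_1$, with density $\mathcal L(X,Y)=\int\mathcal M(UXU^*,Y)\,dm(U)$. Let $\mathcal K$ be the event that all the matrices have norm at most $3$. Under either law, its complement has exponentially small probability.

The integral in the next proof is the partition function of a free large-$N$ gauge theory, and $\lambda=1$ is its Hagedorn point \cite{Sun,AMMPV}. The character computation goes back to \cite{DS}.

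\begin{lem}\label{second}
If $\lambda<1$, then $\E_0\mathcal L^2\le\prod_{k\ge1}(1-\lambda^k)^{-1}$ for every $N$.
\end{lem}
\begin{proof}
Expand $\mathcal M$ in Hermite polynomials. For $W=U^*V$ this gives
\begin{equation*}
\E_0\big[\mathcal M(UXU^*,Y)\mathcal M(VXV^*,Y)\big]=\prod_i\det(1-\rho_i^2\operatorname{Ad}W)^{-1}=\exp\sum_{k\ge1}\frac{\lambda_k}k|\Tr W^k|^2,
\end{equation*}
where $\operatorname{Ad}W$ acts on Hermitian matrices and $\lambda_k=\sum_i\rho_i^{2k}\le\lambda^k$. By the Frobenius formula, $\int\prod_k|\Tr W^k|^{2a_k}dm$ is a sum of squares of irreducible characters of a symmetric group at the cycle type $(a_k)$, taken over partitions with at most $N$ rows. It is at most the sum over all partitions, which is $\prod_kk^{a_k}a_k!$. Expanding the exponential gives $\E_0\mathcal L^2\le\prod_k(1-\lambda_k)^{-1}$.
\end{proof}

Above the threshold we use the theorem of Belinschi and Capitaine \cite{BC} (see also \cite{CGV}). For independent GUE tuples of size $N$, the norm of any polynomial in $Y\otimes1$ and $1\otimes X$ converges in probability to its norm in the minimal tensor product of two free semicircular systems. The idea of using such a convergence to obstruct unitary conjugacy is due to Hayes \cite{Hay}.

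\begin{lem}\label{test}
If $\lambda>1$, there are events $\mathcal B_N$, a constant $\kappa>0$ and a neighborhood $\mathcal O$ of the law of $(x,y)$ such that, for large $N$,
\begin{equation*}
\mathbb P_0(\mathcal B_N)\le e^{-\kappa N^2},\qquad\mathbb P_1(\mathcal B_N^c)\le e^{-\kappa N^2},
\end{equation*}
and $\Gamma(X,Y;\mathcal O)$ is empty on $\mathcal K\setminus\mathcal B_N$.
\end{lem}
\begin{proof}
For a word $w=i_1\cdots i_k$, put $\rho^w=\rho_{i_1}\cdots\rho_{i_k}$ and let $W_w$ be its Wick polynomial. At the semicircular system $\ell_i+\ell_i^*$ it takes the value
\begin{equation}\label{wick}
\sum_{a=0}^k\ell_{i_1}\cdots\ell_{i_a}\ell_{i_{a+1}}^*\cdots\ell_{i_k}^* .
\end{equation}
Let $p(x,y)=\sum_{|w|=k}\rho^wW_w(x)W_w(y)^*$. Since $\tau(W_w(x)W_w(y)^*)=\rho^w$, we have $\tau(p(x,y))=\lambda^k$.

Taking the adjoint or the transpose of a Wick polynomial reverses its word. So $\tr p(UXU^*,Y)$ is the value, at the unit vector $U\in M_N(\mathbb C)$, of the quadratic form of
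\begin{equation*}
\Theta=\sum_{|w|=k}\rho^w\,W_w(Y)\otimes W_w(X^T).
\end{equation*}
By \eqref{wick}, the free counterpart of $\Theta$ is a sum of $(k+1)^2$ products of $k$ factors. Each factor is $\sum\rho_i\ell_i\otimes\ell_i$, or $\sum\rho_i\ell_i\otimes\ell_i^*$, or the adjoint of one of these, and has norm at most $\sqrt\lambda$. By \cite{BC}, $\|\Theta\|\le(k+1)^2\lambda^{k/2}+1$ with $\mathbb P_0$-probability tending to one.

Choose $k$ with $\lambda^k\ge(k+1)^2\lambda^{k/2}+4$. On $\mathcal K$, the function $g(X,Y)=\max_U\Re\tr p(UXU^*,Y)$ is Lipschitz for $\|\cdot\|_2$, with a constant independent of $N$. Extend it to all tuples by McShane's formula. This preserves both the Lipschitz constant and the invariance under separate conjugations of $X$ and $Y$. In particular, $g$ has the same law under $\mathbb P_1$ as under the Gaussian measure $\mathcal M\,\mathbb P_0$.

For large $N$, the median of $g$ is at most $\lambda^k-3$ under $\mathbb P_0$ and at least $\lambda^k-1$ under $\mathbb P_1$. Gaussian concentration gives the two estimates for $\mathcal B_N=\{g>\lambda^k-2\}$. Take for $\mathcal O$ the set of laws on which $\Re\tau(p)>\lambda^k-2$.
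\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
(1) Fix $\epsilon>0$. By \eqref{mehler}, for every small enough neighborhood $\mathcal O$,
\begin{equation}\label{flat}
\big|N^{-2}\log\mathcal M(UXU^*,Y)-\mathcal I\big|\le\epsilon\qquad\text{for }U\in\Gamma(X,Y;\mathcal O).
\end{equation}
Since $\E_0\mathcal L=1$, almost surely $\mathcal L\le N^2$ for large $N$. Hence $m(\Gamma(X,Y;\mathcal O))\le N^2e^{-N^2(\mathcal I-\epsilon)}$, which is the upper bound.

For the lower bound, assume first that $\lambda<1$. Let $\mathcal O'$ be defined by the same moments as $\mathcal O$, with half the tolerance, and put
\begin{equation*}
\mathcal L'=1_{\mathcal K}\int_{\Gamma(X,Y;\mathcal O')}\mathcal M(UXU^*,Y)\,dm(U)\le\mathcal L .
\end{equation*}
Correlated GUE pairs converge to $(x,y)$, so $\E_0\mathcal L'\to1$. By Lemma \ref{second} and the Paley--Zygmund inequality, the set $\mathcal A_N=\{\mathcal L'\ge\frac12\}\subset\mathcal K$ has $\mathbb P_0$-probability bounded away from zero. On this set, $m(\Gamma(X,Y;\mathcal O'))\ge\frac12e^{-N^2(\mathcal I+\epsilon)}$.

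By Gaussian concentration and the Borel--Cantelli lemma, almost surely $(X,Y)$ eventually lies in $\mathcal K$, within $\|\cdot\|_2$-distance $o(1)$ of some $(\tilde X,\tilde Y)\in\mathcal A_N$. For large $N$ we then have $\Gamma(\tilde X,\tilde Y;\mathcal O')\subset\Gamma(X,Y;\mathcal O)$. Therefore, almost surely,
\begin{equation*}
\liminf_{N\to\infty}N^{-2}\log m\big(\Gamma(X,Y;\mathcal O)\big)\ge-\mathcal I-\epsilon .
\end{equation*}
Countably many choices of $\epsilon$ and $\mathcal O$ prove (1) for $\lambda<1$. If $\lambda=1$, apply the lower bound to the correlations $\theta\rho_i$ with rational $\theta\uparrow1$. Every open neighborhood of the law of $(x,y)$ contains the corresponding laws for $\theta$ near $1$, and $\mathcal I$ is continuous in the correlations.

(2) By Lemma \ref{test} and the Borel--Cantelli lemma, almost surely $\Gamma(X,Y;\mathcal O)$ is empty for large $N$. Hence $\orb(x,y\mid\Xi)=-\infty$.

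Now let $(X,Y)$ be correlated GUE pairs, let $U$ be an independent Haar unitary, and put $Y'=UYU^*$. The chain rule gives
\begin{equation*}
I(U;X,Y')=I(Y';U,X)-I(Y';X)=N^2\mathcal I-\KL(\mathbb P_1\,\|\,\mathbb P_0).
\end{equation*}
Data processing with the events $\mathcal B_N$ gives $\KL(\mathbb P_1\,\|\,\mathbb P_0)\ge(\kappa-o(1))N^2$. By Lemma \ref{info}, both $-\orb(x,y)$ and $i^*(x;y)$ are at most $\mathcal I-\kappa$.
\end{proof}

The case $n=1$ shows that a semicircular pair with correlation $\rho\in(-1,1)$ is regular, with $-\orb=-\frac12\log(1-\rho^2)$. So Theorem \ref{main} applies to semicircular pairs whenever $\max|\rho_i|\to0$ and $\sum\rho_i^2\to\lambda<\infty$.

The proof also locates a phase transition in a unitary matrix integral of the kind treated at small coupling in \cite{CGM}.

\begin{cor}
Let $\rho_1,\dots,\rho_n\in(-1,1)$ and $\beta_i=\rho_i/(1-\rho_i^2)$, and let $X_i,Y_i$ be independent GUE matrices. If $\sum\rho_i^2\le1$, then almost surely
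\begin{equation*}
\frac1{N^2}\log\int\exp\Big(N\sum_i\beta_i\Tr(UX_iU^*Y_i)\Big)dm(U)\longrightarrow\sum_i\Big(\frac{\rho_i^2}{1-\rho_i^2}+\frac12\log(1-\rho_i^2)\Big).
\end{equation*}
If $\sum\rho_i^2>1$, the $\limsup$ of the left-hand side is almost surely strictly smaller than the right-hand side.
\end{cor}
\begin{proof}
By \eqref{mehler}, the two sides differ by $N^{-2}\log\mathcal L+o(1)$. For $\lambda\le1$ this tends to zero, by the bound $\mathcal L\le N^2$, \eqref{flat} and Theorem \ref{gauss}(1). For $\lambda>1$, Lemma \ref{test} gives $\E_0[\mathcal L1_{\mathcal B_N^c}]\le e^{-\kappa N^2}$ and $\mathbb P_0(\mathcal B_N)\le e^{-\kappa N^2}$. So almost surely $\mathcal L\le e^{-\kappa N^2/2}$ for large $N$.
\end{proof}

\end{document}
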